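\documentclass{amsart}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\theoremstyle{plain} \numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\Crit}{\mathrm{Crit}}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sech}{sech}

\begin{document}

\title{The dimension of the critical locus of deep neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The global minima of the loss function of an overparameterized neural network generically form a manifold of known dimension. The dimension of the locus of all critical points was left open by Cooper, and we compute it. Consider a tanh or logistic network with scalar output, $d$ parameters, and at least two hidden layers, all of width $m$. For almost every set of $n\geq 2$ data points, the critical points of positive loss form a set of dimension exactly $d-2m-1$, and the whole critical locus has dimension $d-\min(n,2m+1)$. No relation between $m$ and $n$ is assumed. The dimension $d-2m-1$ is attained by an enlargement of Cooper's star locus. For very wide networks we obtain an exact formula for any number of outputs, all nonconstant labels, and a large class of analytic activations. We also enlarge the dimension of Cooper's core locus, and show that very wide networks can have isolated saddle points only if they have a single hidden layer.
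\end{abstract}

\maketitle

\section{Introduction}

When gradient flow on the loss function $L$ of a neural network converges, its limit is a critical point. Some critical points fit the training data and others do not, and a first question about either family is how large it is. For a network with $d$ parameters and $b$ outputs, trained on $n$ generic data points, the locus $M=L^{-1}(0)$ is empty or has dimension $d-bn$ \cite{Coo18}. This agrees with a count of equations.

No such count works for the locus $\Crit$ of all critical points. It is defined by $d$ equations in $d$ unknowns, and yet it contains families of very large dimension. Constructing these families bounds $\dim(\Crit)$ from below. In this paper we prove matching upper bounds, which requires accounting for every critical point. Throughout, $\Crit^+=\Crit\setminus M$ denotes the set of critical points of positive loss.

\subsection{Previous results}

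Our starting point is Cooper's paper \cite{Coo20}. For networks of depth $\ell\geq 3$ it constructs a union of affine spaces of critical points, the star locus $S$. Inside $S$ it finds the core locus $C$, on which the Hessian has very small rank and no negative eigenvalue. Suppose that the inputs lie in $\R^a$ and that the hidden layers have a common large width $m$. The formulas of \cite[Section 3]{Coo20} then give
\begin{equation}\label{old}
\codim(S)=(a+b+\ell-1)m+b,\qquad \codim(C)=m^2+\codim(S).
\end{equation}
(Proposition 6.1 of that paper lists smaller dimensions. We compare with the larger ones.) For $m>n$, Cooper also shows that the level set of any critical point contains an affine space of dimension $b(m+1-n)$. Two questions are explicitly left open there: the dimension of $\Crit$, and whether very wide networks can have isolated saddle points.

Other families of critical points arise by embedding a narrow network in a wider one \cite{FA00,Sim21,ZZLX21}. The work closest to ours is that of L.~Zhang, Y.~Zhang and Luo. For one hidden layer, \cite{ZZL24} divides the critical set into branches, and bounds the dimension of each branch in terms of the dimension of the critical set of a network of smaller or equal width. For deep networks, \cite{ZZL25} constructs saddles by adding neurons whose outgoing weights vanish and whose outputs are orthogonal to the residual. Our enlargement of the star locus uses the same mechanism. Neither paper determines the dimension of the critical locus.

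More is known for linear networks. Their critical points are described by singular vectors of the data \cite{BH89,AMG24}, and Pepin Lehalleur and Rim\'anyi computed the codimension of the set of matrix tuples with a given product \cite{LR24}. Both ideas appear below, as do the rank arguments that Nguyen and Hein used for wide nonlinear networks \cite{NH17}. We know of no earlier computation of $\dim(\Crit^+)$ for deep networks with a nonpolynomial activation.

\subsection{Our contribution}

In the statements of this subsection, all hidden layers have width $m$, and $n\geq2$. Our main result holds for every width and every sample size.

\medskip\noindent
{\bf Theorem \ref{main}.}
Consider a tanh or logistic network of depth $\ell\geq3$. For almost every data set, $\dim(\Crit^+)\leq d-2m-b$. Equality holds if $a=1$ or $b=1$. If $b=1$, then moreover
$$\dim(\Crit)=d-\min(n,\,2m+1).$$

\medskip

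For scalar output, the codimension $(a+\ell)m+1$ of the star locus is thus improved to $2m+1$, and no construction can do better. The optimal value depends neither on the depth nor on the input dimension.

For very wide networks we can treat any number of outputs, with no genericity assumption on the labels. In the remaining statements, the activation is any nonpolynomial analytic function with positive derivative.

\medskip\noindent
{\bf Theorem \ref{wide}.}
Suppose that $\ell\geq4$, that $m\geq(b+2)n$, that any six or fewer inputs are affinely independent, and that the labels are not all equal. Let $\tau$ be the largest multiplicity of a nonzero singular value of the centered label matrix. Then
$$\codim(\Crit^+)=2m+(b-1)(n-1)+2-\tau,\qquad \codim(\Crit)=bn.$$

\medskip

Next we lower the leading term $m^2$ in the codimension of the core locus.

\medskip\noindent
{\bf Theorem \ref{core}.}
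For $\ell\geq4$ there is a locus of saddle points, of codimension $\frac{\ell-1}{2(\ell-2)}m^2+O(m)$, on which the Hessian is positive semidefinite of rank $b$. If the inputs are affinely independent, the leading coefficient is optimal.

\medskip

Finally, we replace the flat subspaces of \cite{Coo20} by subspaces that consist of critical points and whose dimension is quadratic in $m$.

\medskip\noindent
{\bf Theorem \ref{flat}.}
If $\ell\geq3$ and $m\geq n$, then every critical point lies in an affine space of critical points of dimension at least $(\ell-2)m(m+1-n)$.

\medskip

In particular these networks have no isolated saddle points. For $\ell=2$, isolated saddle points occur at every width (Proposition \ref{isolated}).

\subsection{Outline of paper}

Section \ref{setting} fixes notation and explains how we count conditions one layer at a time. Section \ref{deep} constructs the extended star and core loci. Section \ref{anywidth} proves the main theorem, and Section \ref{verywide} treats very wide networks. Section \ref{discussion} compares the loci and lists what remains open.

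\section{Setting and notation}\label{setting}

We use the architecture of \cite{Coo20}. The widths are $m_0=a,m_1,\dots,m_{\ell-1},m_\ell=b$, and $m=\min(m_1,\dots,m_{\ell-1})$. A parameter vector is $p=(p_1,\dots,p_\ell)\in\R^d$, where $p_i=(M_i,b_i)$ is an $m_i\times(m_{i-1}+1)$ matrix. The data are pairs $(x_\alpha,y_\alpha)\in\R^a\times\R^b$ for $1\leq\alpha\leq n$. Put
$$h^0_\alpha=x_\alpha,\qquad z^i_\alpha=M_ih^{i-1}_\alpha+b_i,\qquad h^i_\alpha=\sigma(z^i_\alpha).$$
The output on $x_\alpha$ is $z^\ell_\alpha$, the residual is $R_\alpha=z^\ell_\alpha-y_\alpha$, and $L(p)=\sum_\alpha|R_\alpha|^2$.

We always assume that $\sigma$ is real analytic on $\R$, is not a polynomial, and satisfies $\sigma'>0$. We also assume that the inputs are distinct and that the labels are not all equal.

Let $\hat h$ denote the vector $h$ with a $1$ appended. The matrices with columns $h^i_\alpha$, $\hat h^i_\alpha$, $z^\ell_\alpha$, $y_\alpha$, $R_\alpha$ are written $H^i$, $\hat H^i$, $F$, $Y$, $R$. The mean of the labels is $\bar y$, their mean over a set $A$ of samples is $\bar y_A$, and $\tilde Y=Y-\bar y\one^T$.

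Let $D^i_\alpha=\operatorname{diag}\sigma'(z^i_\alpha)$, which is invertible. The derivative of the output with respect to $z^i_\alpha$ is
$$J^i_\alpha=M_\ell D^{\ell-1}_\alpha M_{\ell-1}\cdots M_{i+1}D^i_\alpha,\qquad J^\ell_\alpha=I.$$
By the chain rule, $p$ is critical if and only if
\begin{equation}\label{crit}
\sum_{\alpha}(J^i_\alpha)^TR_\alpha(\hat h^{i-1}_\alpha)^T=0\qquad\text{for each layer }i=1,\dots,\ell.
\end{equation}
For layer $\ell$ this reads $R(\hat H^{\ell-1})^T=0$.

The following lemma is standard.

\begin{lemma}\label{indep}
If $h_1,\dots,h_k\in\R^q$ are distinct, the functions $(w,\theta)\mapsto\sigma(w\cdot h_j+\theta)$ on $\R^{q+1}$ are linearly independent.
\end{lemma}

\begin{proof}
Suppose $\sum c_j\sigma(w\cdot h_j+\theta)\equiv0$. Choose $w_0$ so that the numbers $t_j=w_0\cdot h_j$ are distinct. Put $w=\lambda w_0$ and differentiate $s$ times at $\lambda=0$ to get $\sigma^{(s)}(\theta)\sum c_jt_j^s\equiv0$. No derivative of $\sigma$ vanishes identically, so $\sum c_jt_j^s=0$ for all $s\geq0$. By Vandermonde's determinant, every $c_j$ is zero.
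\end{proof}

Since $\sigma$ is injective, we can choose the parameters so that the $n$ samples stay distinct in every hidden layer. If $m_i\geq n$, Lemma \ref{indep} shows that we can also arrange $\rank\hat H^i=n$.

\subsection{Dimension}

Every set we consider is a countable union of bounded subanalytic sets. This class contains the sets defined by analytic equations and inequalities, and is closed under analytic images. Each such set is a countable union of analytic submanifolds, and its dimension is the largest dimension of one of them. The empty set has infinite codimension. We use the following standard facts; see \cite{BM88} and \cite[Chapter 4]{vdD98}.

\begin{itemize}
\item The dimension of a countable union is the maximum of the dimensions.
\item The zero set of a nonzero analytic function on $\R^q$ has codimension at least $1$.
\item If $\phi$ is analytic and the fibers of $\phi|_N$ have dimension at most $k$, then $\dim\phi(N)\leq\dim N\leq\dim\phi(N)+k$. The second inequality is an equality if all nonempty fibers have dimension $k$.
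\end{itemize}
In particular, the union of a $k$-parameter family of sets of codimension at least $c$ has codimension at least $c-k$.

\subsection{Counting conditions layer by layer}

Given $N\subset\R^d$, we say that \emph{layer $i$ costs $c$} if, for every value of $(p_1,\dots,p_{i-1})$, the matrices $p_i$ that occur with it in points of $N$ form a set of codimension at least $c$. The cost of a block of consecutive layers is defined in the same way. By the third fact above, $\codim(N)$ is at least the sum of the costs of disjoint blocks.

For $0\leq i\leq\ell-1$, let $\Pi_i$ be the partition of $\{1,\dots,n\}$ according to the value of $h^i_\alpha$. The partition $\Pi_0$ consists of singletons, and $\Pi_{i-1}$ refines $\Pi_i$. If $1\leq i\leq k$, then $z^k_\alpha$ and $J^k_\alpha$ are constant on each class $A$ of $\Pi_i$, and we write $J^k_A$ for the latter. For a hidden layer $i$, define
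$$E_i=\operatorname{span}\{h^{i-1}_\alpha-h^{i-1}_\beta:\ \alpha,\beta\text{ in the same class of }\Pi_i\},$$
and put $e_i=\dim E_i$ and $r_i=\rank\hat H^i$. Then $M_iE_i=0$, and $e_i=0$ exactly when $\Pi_i=\Pi_{i-1}$. We call layer $i$ \emph{dependent} if $r_i$ is less than the number of classes of $\Pi_i$. The \emph{type} of $p$ is the list of all triples $(\Pi_i,e_i,r_i)$. There are finitely many types.

\begin{lemma}\label{forward}
On the set of points of a given type, hidden layer $i$ costs $e_im_i$. If it is dependent, it costs $(e_i+1)m_i-n$.
\end{lemma}

\begin{proof}
Fix $p_1,\dots,p_{i-1}$, and assume that they occur in a point of the given type. They determine $E_i$, and each of the $m_i$ rows $(w,\theta)$ of $p_i$ lies in $E_i^\perp\times\R$. This proves the first claim.

The projection of $h^{i-1}_\alpha$ to $E_i^\perp$ depends only on the class $A\in\Pi_i$ of $\alpha$. Call it $q_A$. The $q_A$ are distinct, because $M_i$ kills $E_i$ and separates the classes. If the layer is dependent, there is a unit vector $(c_A)$ such that every row satisfies $\sum_Ac_A\sigma(w\cdot q_A+\theta)=0$. For fixed $c$, this is a nontrivial condition on each row by Lemma \ref{indep}. The vector $c$ ranges over a sphere of dimension less than $n$.
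\end{proof}

\begin{lemma}\label{backward}
Fix $1\leq i\leq\ell-1$, a nonzero $\rho\in\R^b$, and invertible matrices $D^i,\dots,D^{\ell-1}$. For each $k>i$, let $M_k$ range over a translate of the space of matrices with rows in $V_k$, where $V_k\subset\R^{m_{k-1}}$ is a subspace of dimension at least $c$. Then the equation
$$\rho^TM_\ell D^{\ell-1}\cdots M_{i+1}D^i=0$$
defines a subset of codimension at least $c$ in the product of these affine spaces.
\end{lemma}

\begin{proof}
Multiply from the left, and let $M_k$ be the first factor at which the product becomes zero. The preceding product is a nonzero row vector $\eta^T$ that depends only on $M_{k+1},\dots,M_\ell$. As $M_k$ varies, $\eta^TM_k$ sweeps out a translate of $V_k$. So for fixed $M_{k+1},\dots,M_\ell$, the solutions of $\eta^TM_k=0$ have codimension at least $c$. Take the union over $k$.
\end{proof}

Finally, we say that $R$ is \emph{balanced} on a partition if $\sum_{\alpha\in A}R_\alpha=0$ for every class $A$. A nonzero $R$ is not balanced on $\Pi_0$. If $R$ is balanced on $\Pi_{i-1}$, then it is balanced on $\Pi_i$.

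\section{Deep neural networks}\label{deep}

The two constructions of this section apply to networks of any width.

\subsection{Extended star locus}

Define
$$\hat S=\{p:\ M_\ell=0,\ \ b_\ell=\bar y,\ \ \tilde Y(H^{\ell-1})^T=0\}.$$
If $\sigma(0)=0$, then $\hat S$ contains the star locus of \cite{Coo20}, on which $H^{\ell-1}=0$. (The output bias in that definition is printed as the sum of the labels, and should be read as their mean.)

\begin{proposition}\label{star}
Let $\ell\geq3$. Every point of $\hat S$ is a saddle point of positive loss. If $b=1$, then $\hat S$ contains a manifold of codimension $2m_{\ell-1}+1$.
\end{proposition}

\begin{proof}
On $\hat S$ we have $R=-\tilde Y\neq0$ and $J^i_\alpha=0$ for $i<\ell$, so \eqref{crit} holds. There are no local maxima, since $L$ is strictly convex in $b_\ell$.

To exclude local minima we argue as in \cite{ZZL24}. The loss is constant on the affine space $\{M_\ell=0,\ b_\ell=\bar y\}$. If a point of this space were a local minimum, all nearby points of the space would be local minima, and hence critical. The analytic function $\tilde Y(H^{\ell-1})^T$ would then vanish identically, contrary to Lemma \ref{indep}.

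Now let $b=1$. By Lemma \ref{indep}, we can choose $p_1,\dots,p_{\ell-2}$ with $\tilde Y(H^{\ell-2})^T\neq0$. Taking $p_{\ell-1}=0$, $M_\ell=0$ and $b_\ell=\bar y$ gives a point of $\hat S$. The $j$th entry of $\tilde Y(H^{\ell-1})^T$ involves only the $j$th row of $M_{\ell-1}$, and its derivative in that row is $\sigma'(0)\tilde Y(H^{\ell-2})^T\neq0$. So the $2m_{\ell-1}+1$ equations of $\hat S$ have independent differentials at this point.
\end{proof}

\subsection{Extended core locus}

In this subsection all hidden layers have width $m$. The derivative of $z^{\ell-1}_\alpha$ with respect to $h^1_\alpha$ is
$$K_\alpha=M_{\ell-1}D^{\ell-2}_\alpha M_{\ell-2}\cdots D^2_\alpha M_2.$$
It does not depend on $\alpha$ when $M_1=0$. On the core locus of \cite{Coo20}, one factor of this product vanishes. We ask only that the product vanish, and set
$$\hat C=\{p:\ M_1=0,\ \ M_\ell=0,\ \ b_\ell=\bar y,\ \ K_1=0\}\subset\hat S.$$
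For an integer $s\geq0$, let $\psi(s)$ be the minimum of $\frac12(s^2+k_1^2+\dots+k_{\ell-2}^2)$ over nonnegative integers $k_j$ with sum $s$. The function $\psi$ is increasing. Taking the $k_j$ as equal as possible gives
$$\psi(s)=\frac{\ell-1}{2(\ell-2)}\,s^2+O(\ell).$$

\begin{theorem}\label{core}
Let $\ell\geq4$.
\begin{enumerate}
\item The locus $\hat C$ has codimension $\psi(m)+(a+b)m+b$. Each of its points is a saddle point at which the Hessian of $L$ is positive semidefinite of rank $b$.
\item Suppose that the inputs are affinely independent and $m\geq n$. Then the points of $\Crit^+$ with positive semidefinite Hessian form a set of codimension at least $\psi(m-n+1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first show that
\begin{equation}\label{rankK}
\codim\{p:\rank K_\alpha\leq m-s\}=\psi(s)\qquad(0\leq s\leq m).
\end{equation}
Replacing each bias $b_k$ by $z^k_\alpha$ is an analytic change of coordinates on $\R^d$. Once the $z^k_\alpha$ are fixed, the matrices $D^k_\alpha$ can be absorbed into the $M_k$. We are left with a product of $\ell-2$ arbitrary square matrices, a special case of the problem solved in \cite{LR24}. The count is short. Suppose that the rank of the partial product drops by $k_j$ at the $j$th factor from the right. Restricted to the image of the preceding factors, this factor has a kernel of dimension $k_j$ and a cokernel of dimension $k_1+\dots+k_j$. That condition has codimension $k_j(k_1+\dots+k_j)$. Summing over $j$ and minimizing gives \eqref{rankK}.

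(1) In the same coordinates, with $\alpha=1$, the other conditions defining $\hat C$ fix $M_1$, $M_\ell$ and $z^\ell_1$. This gives the codimension.

Let $p\in\hat C$, and consider the network with parameters $p+q$. The points $h^1_\alpha$ lie within $O(|q|)$ of their common value at $p$. On that neighborhood, the map $h^1\mapsto h^{\ell-1}$ has derivative $O(|q|)$, because $K_1=0$ at $p$. Also $M_\ell=O(|q|)$. Hence any two outputs differ by $O(|q|^3)$. Writing $\bar f$ for the mean output, we get
$$L(p+q)=L(p)+n\,|\bar f(p+q)-\bar y|^2+O(|q|^3).$$
Since $\bar f(p)=\bar y$ and $\partial\bar f/\partial b_\ell=I$, the Hessian is positive semidefinite of rank $b$. The point is a saddle by Proposition \ref{star}.

(2) Let $p\in\Crit^+$ have positive semidefinite Hessian. Let $V$ be the space of $\eta\in\R^m$ for which $c=\eta\cdot h^{\ell-1}_\alpha$ is independent of $\alpha$. Then $\dim V\geq m-n+1$. For $\eta\in V$ and $v\in\R^b$, moving $p_\ell$ in the direction $(v\eta^T,-cv)$ leaves $R$ unchanged. The quadratic form of the Hessian vanishes on this direction, so by semidefiniteness the direction lies in its kernel. Differentiating the left side of \eqref{crit} for layer $1$ in this direction gives
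$$\sum_\alpha(v\cdot R_\alpha)\,(\eta^TD^{\ell-1}_\alpha K_\alpha D^1_\alpha)^T\,\hat x_\alpha^T=0.$$
The $\hat x_\alpha$ are linearly independent, so every term vanishes. Choose $\alpha$ with $R_\alpha\neq0$ and take $v=R_\alpha$. Then $\eta^TD^{\ell-1}_\alpha K_\alpha=0$ for all $\eta\in V$, so $\rank K_\alpha\leq n-1$. Now apply \eqref{rankK}.
\end{proof}

\section{Networks of arbitrary width}\label{anywidth}

We say that the inputs contain \emph{no trapezoid} if there are no two distinct parallel lines that each contain two inputs. This always holds when $a=1$, and it holds for almost all inputs when $a\geq2$.

\begin{theorem}\label{main}
Let $\sigma$ be $\tanh$ or the logistic function. Let $\ell\geq3$ and $n\geq2$, let $m$ be the smallest hidden width, and suppose that the inputs contain no trapezoid. Then the following hold for almost every $Y\in\R^{b\times n}$.
\begin{enumerate}
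\item $\dim(\Crit^+)\leq d-2m-b$.
\item If $b=1$ and $m_{\ell-1}=m$, then
$$\dim(\Crit^+)=\dim(\hat S)=d-2m-1,\qquad\dim(\Crit)=d-\min(n,2m+1).$$
\item If $a=1$ and $m_1=m_{\ell-1}=m$, then equality holds in (1) for every $b$.
\end{enumerate}
\end{theorem}

The logistic function equals $\frac12(1+\tanh\frac t2)$, so an invertible linear change of parameters turns a logistic network into a tanh network. For the rest of this section we take $\sigma=\tanh$.

The proof of (1) has three steps. We first show that the residual may be treated as a constant. We then show that each neuron of the last hidden layer is subject to two conditions, unless the previous layer is degenerate. Finally, we recover the missing conditions from that degeneracy.

\subsection{Generic labels}

\begin{lemma}\label{sard}
For almost every $Y$, the residual $R$ takes only countably many values on $\Crit$.
\end{lemma}

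\begin{proof}
The pairs $(p,Y)$ such that $p$ is critical for the labels $Y$ form an analytic set. Write it as a countable union of analytic submanifolds $\Gamma_j$. By Sard's theorem, almost every $Y_0$ is a regular value of all the projections $\Gamma_j\to\R^{b\times n}$.

Near a point over such a $Y_0$, the manifold $\Gamma_j$ has a parametrization $(t,Y)\mapsto(p(t,Y),Y)$ by a product of balls. Put $\lambda(t,Y)=\|F(p(t,Y))-Y\|^2$. Since $p(t,Y)$ is critical, $\partial_t\lambda=0$ and $\partial_Y\lambda=-2R$. So $\lambda$ is independent of $t$, and therefore so is $R$. Countably many of these charts cover the points over $Y_0$.
\end{proof}

Almost every $Y$ also has the following two properties, each of which fails only on a finite union of proper subspaces.
\begin{itemize}
\item[(Y1)] $\bar y_A\neq\bar y_B$ for all disjoint nonempty sets $A,B$ of samples.
\item[(Y2)] $\sum_{\alpha\in A}(\bar y_A-y_\alpha)x_\alpha^T\neq0$ whenever $|A|\geq2$.
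\end{itemize}

\subsection{A single neuron}

The next lemma is the only place in the proof of (1) where the choice of activation matters.

\begin{lemma}\label{tanh}
Let $h_1,\dots,h_k\in\R^q$ and $c_1,\dots,c_k\in\R$ satisfy $\sum c_jh_j\neq0$, and put
$$g(w,\theta)=\sum_jc_j\tanh(w\cdot h_j+\theta).$$
Then $W=\{g=0,\ \nabla g=0\}$ has codimension at least $2$ in $\R^{q+1}$.
\end{lemma}

\begin{proof}
After merging and deleting terms, we may assume that the $h_j$ are distinct and the $c_j$ are nonzero. For every $w$,
$$\int_\R\nabla_wg(w,\theta)\,d\theta=2\sum_jc_jh_j\neq0.$$
So the projection of $W$ to the $w$ coordinates has discrete fibers. Suppose that $\dim W\geq q$. Then the image of this projection contains an open set. Choose $w_0$ in that open set so that the numbers $t_j=w_0\cdot h_j$ are distinct, and order them as $t_1<\dots<t_k$. For all $\lambda$ near $1$, the function $g(\lambda w_0,\cdot)$ has a multiple zero.

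We extend this to large $\lambda$. With $\zeta=e^{2\theta}$ and $u_j=e^{2\lambda t_j}$,
$$g(\lambda w_0,\theta)=\sum_jc_j\frac{u_j\zeta-1}{u_j\zeta+1}=\frac{P_\lambda(\zeta)}{\prod_j(u_j\zeta+1)},$$
where $P_\lambda$ is a polynomial whose coefficients are analytic in $\lambda\in\R$. For $\lambda>0$ the $u_j$ are distinct, so $P_\lambda(-1/u_j)\neq0$. Write $P_\lambda=\zeta^eQ_\lambda$, where neither the constant nor the leading coefficient of $Q_\lambda$ vanishes identically in $\lambda$. For $\lambda$ near $1$, the polynomial $Q_\lambda$ has a multiple root. Its discriminant is analytic in $\lambda$, and so vanishes identically. Hence, for all $\lambda>0$ outside a discrete set, $P_\lambda$ has a multiple root $\zeta\in\mathbb C\setminus\{0\}$. The numbers $\xi_j=u_j\zeta$ differ from $0$ and $-1$, and satisfy
\begin{equation}\label{double}
\sum_jc_j\frac{\xi_j-1}{\xi_j+1}=0,\qquad\sum_jc_j\frac{\xi_j}{(\xi_j+1)^2}=0.
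\end{equation}

Let $\lambda\to\infty$ along a sequence for which every $\xi_j$ converges in the Riemann sphere. Since $|\xi_{j+1}/\xi_j|\to\infty$, at most one limit differs from $0$ and $\infty$. If one did, its term in the second sum would stay away from zero while all other terms tend to zero, which is impossible. So there is $0\leq s\leq k$ such that $\xi_j\to0$ for $j\leq s$ and $\xi_j\to\infty$ for $j>s$.

Put $A=c_s\xi_s$ and $B=c_{s+1}/\xi_{s+1}$, with $A=0$ if $s=0$ and $B=0$ if $s=k$. Then $\epsilon=|A|+|B|$ is positive and tends to zero. Equations \eqref{double} become
$$\sum_{j>s}c_j-\sum_{j\leq s}c_j+2A-2B=o(\epsilon),\qquad A+B=o(\epsilon).$$
Passing to the limit shows that the constant in the first equation is zero. So both $A-B$ and $A+B$ are $o(\epsilon)$. This gives $\epsilon=o(\epsilon)$, a contradiction.
\end{proof}

\subsection{All critical points of positive loss}

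\begin{proof}[Proof of Theorem \ref{main}(1)]
Let $Y$ satisfy (Y1), (Y2) and the conclusion of Lemma \ref{sard}. Then $\Crit^+$ is a countable union of sets $N$ on each of which the following are constant: the residual $R\neq0$, the type, and the set of $j$ for which $R(H^j)^T=0$. It suffices to show that each such $N$ has codimension at least $2m+b$.

We use two observations. First, the equation $p_\ell\hat H^{\ell-1}=Y+R$ shows that layer $\ell$ costs $b\,r_{\ell-1}\geq b$. Second, for a hidden layer $j$:
\begin{itemize}
\item[$(*)$] If $R(H^j)^T=0$ and $R$ is not balanced on $\Pi_{j-1}$, then layer $j$ costs $m$.
\end{itemize}
Indeed, each row $(w,\theta)$ of $p_j$ satisfies $\sum_\alpha R_\alpha\sigma(w\cdot h^{j-1}_\alpha+\theta)=0$, and this condition is nontrivial by Lemma \ref{indep}.

\medskip\noindent
\emph{Case 1: $R(H^{\ell-2})^T\neq0$.} Fix $p_1,\dots,p_{\ell-2}$, and put
$$g(\omega)=\sum_\alpha R_\alpha\,\sigma(\omega\cdot\hat h^{\ell-2}_\alpha)\in\R^b.$$
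Let $\omega_j$ be the $j$th row of $p_{\ell-1}$ and $v_j$ the $j$th column of $M_\ell$. The derivatives of $L$ in $v_j$ and $\omega_j$ vanish, so
$$g(\omega_j)=0,\qquad v_j^T\,dg(\omega_j)=0.$$
Lemma \ref{tanh} applies to at least one component of $g$. Hence the solutions $(\omega_j,v_j)$ with $dg(\omega_j)=0$ have codimension at least $2$. For the other solutions, $\omega_j$ lies in the zero set of $g\not\equiv0$, and $v_j$ lies in a proper subspace determined by $\omega_j$. These also have codimension at least $2$. There are at least $m$ pairs $(\omega_j,v_j)$, and together they determine $b_\ell$. So the last two layers cost $2m+b$.

\medskip\noindent
\emph{Case 2: $R(H^{\ell-2})^T=0$, and $R$ is not balanced on $\Pi_{\ell-2}$.} Then $R$ is not balanced on $\Pi_{\ell-3}$ either. Also $R(H^{\ell-1})^T=0$ by \eqref{crit}. By $(*)$, layers $\ell-2$ and $\ell-1$ each cost $m$, and layer $\ell$ costs $b$.

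\medskip\noindent
\emph{Case 3: $R$ is balanced on $\Pi_{\ell-2}$.} Let $i\geq1$ be the least index such that $R$ is balanced on $\Pi_i$. The output is constant on each class $A$ of $\Pi_i$, so it equals $\bar y_A$ there. Call a class of $\Pi_i$ \emph{new} if it is not a class of $\Pi_{i-1}$. By the minimality of $i$ there is a new class, so $e_i\geq1$. If $e_i\geq2$, then layer $i$ costs $2m$ by Lemma \ref{forward}, and we are done. Assume therefore that $e_i=1$. Layer $i$ costs $m$, and we must show that the other layers cost $m+b$.

\smallskip
Suppose first that there are two new classes $A$ and $B$. Choose $\alpha,\beta\in A$ and $\gamma,\delta\in B$ whose images in layer $i-1$ are four distinct points. Since $e_i=1$,
\begin{equation}\label{trapezoid}
h^{i-1}_\alpha-h^{i-1}_\beta=\lambda\,(h^{i-1}_\gamma-h^{i-1}_\delta)
\end{equation}
for some $\lambda\in\R$. The lines through the two pairs are distinct, because $M_i$ maps them to two different points. The inputs contain no trapezoid, so $i\geq2$.

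The four samples are also distinct in layer $i-2$. By Lemma \ref{indep}, for fixed $\lambda$, equation \eqref{trapezoid} is a nontrivial condition on each row of $p_{i-1}$. So layer $i-1$ costs $m-1$. By (Y1) the output is not constant, so $r_{\ell-1}\geq2$ and layer $\ell$ costs $2b$. These two costs add up to $m-1+2b\geq m+b$.

\smallskip
Suppose now that $A$ is the only new class. On every other class of $\Pi_i$, the vector $h^{i-1}_\alpha$ is constant and the residuals sum to zero. Hence
$$G:=R(H^{i-1})^T=\sum_{\alpha\in A}(\bar y_A-y_\alpha)(h^{i-1}_\alpha)^T,$$
and \eqref{crit} for layer $i$ gives $(J^i_A)^TG=0$.

If $G=0$ on $N$, then $i\geq2$ by (Y2). Layer $i-1$ costs $m$ by $(*)$, and layer $\ell$ costs $b$.

Otherwise $G\neq0$ on $N$. Fix $p_1,\dots,p_i$. This fixes $G$, and we choose a nonzero column $\rho$ of it. Choose $\alpha\in A$, and use $z^k_\alpha$ in place of $b_k$ as a coordinate for each $k>i$. The equation $z^\ell_\alpha=\bar y_A$ gives $b$ conditions. Once all the $z^k_\alpha$ are fixed, the $D^k_\alpha$ are constant and $M_{i+1},\dots,M_\ell$ are unconstrained. By Lemma \ref{backward}, the equation $\rho^TJ^i_\alpha=0$ then has codimension at least $m$. So layers $i+1,\dots,\ell$ cost $m+b$.
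\end{proof}

\subsection{Global minima}

To find $\dim(\Crit)$, we need to know that $M$ is nonempty when $n\leq2m$. We let each neuron of the last hidden layer fit two samples. The idea of placing a steep neuron along a hyperplane through several data points goes back to Baum \cite{Bau88}.

\begin{lemma}\label{fit}
If $b=1$, $\ell\geq3$ and $n\leq2m$, then $M$ is nonempty for every $Y$.
\end{lemma}

\begin{proof}
If $m=1$, then $n=2$, and it is enough for a neuron of the last hidden layer to separate the two samples.

Let $m\geq2$. We can arrange that two neurons of layer $\ell-2$ have the values $q_\alpha=(\tanh t_\alpha,\tanh(t_\alpha+1))$, with the $t_\alpha$ distinct. These points lie on the graph of the strictly concave function $s\mapsto(s+c)/(1+cs)$ on $(-1,1)$, where $c=\tanh1$. After adding points of this graph, we may assume that $n=2m$.

Group the points into $m$ consecutive pairs. By strict concavity, there is an affine function $\lambda_j$ on $\R^2$ that vanishes on the $j$th pair and is negative at all the other points. For $\xi\in[-1,1]^n$, choose an affine function $\mu_j^\xi$, depending linearly on $\xi$, such that $\mu_j^\xi(q_\alpha)=\xi_\alpha$ on the $j$th pair. For any $T$, the network can produce the outputs
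$$\Phi_T(\xi)_\alpha=m-1+\sum_{j=1}^m\tanh\bigl(\mu_j^\xi(q_\alpha)+T\lambda_j(q_\alpha)\bigr).$$
As $T\to\infty$, these converge to $\tanh\xi_\alpha$, uniformly in $\xi$. For large $T$ we therefore have $\pm\Phi_T(\xi)_\alpha>\frac12$ on the face $\xi_\alpha=\pm1$. By the Poincar\'e--Miranda theorem, the image of $\Phi_T$ contains $[-\frac12,\frac12]^n$. Rescaling $p_\ell$ gives every output vector.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(2) and (3)]
The first formula in (2) follows from (1) and Proposition \ref{star}. As in \cite{Coo18}, Sard's theorem shows that for almost every $Y$ the set $M$ is empty or has dimension $d-n$. If $n\leq2m$, then $M$ is nonempty by Lemma \ref{fit}, and $\dim(\Crit)=d-n$. If $n\geq2m+1$, then $\dim(M)\leq\dim(\Crit^+)$, and $\dim(\Crit)=d-2m-1$.

For (3), put $\rho=\sum_\alpha x_\alpha(y_\alpha-\bar y)\in\R^b$. Impose $M_1=0$ and $\rho^TM_\ell=0$, and choose $b_\ell$ so that the common output is $\bar y$. This defines a manifold of codimension at most $2m+b$. On it $R=-\tilde Y$, and $J^i_\alpha$ and $h^i_\alpha$ are independent of $\alpha$ for $i\geq1$. Equations \eqref{crit} follow from $\sum_\alpha R_\alpha=0$ and $\rho^TJ^1_\alpha=0$.
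\end{proof}

\section{Very wide regime}\label{verywide}

We return to a general activation as in Section \ref{setting}. In this section all hidden layers have width $m$.

\subsection{Dimension of the critical locus}

\begin{theorem}\label{wide}
Let $\ell\geq4$ and $m\geq(b+2)n$. Suppose that any six or fewer inputs are affinely independent. Let $\tau$ be the largest multiplicity of a nonzero singular value of $\tilde Y$. Then
$$\codim(\Crit^+)=2m+(b-1)(n-1)+2-\tau,\qquad\codim(\Crit)=bn.$$
\end{theorem}

\begin{proof}
Put $\kappa=2m+(b-1)(n-1)+1$ and $u=m-n$. The hypothesis on $m$ gives $3u+1\geq\kappa$. We will show that $\Crit^+$ is the union of an explicit set of codimension $\kappa-(\tau-1)$ and a set of codimension at least $\kappa$.

Fix a type. Let $B$ be the set of points of this type that satisfy $R(\hat H^{\ell-1})^T=0$. It contains all critical points of this type. The equation reads $p_\ell\hat H^{\ell-1}(\hat H^{\ell-1})^T=Y(\hat H^{\ell-1})^T$, so on $B$ layer $\ell$ costs $b\,r_{\ell-1}\geq b$.

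Consider the map $Z(p)=(z^i_\alpha)_{i,\alpha}$. The fiber of $Z$ through $p$ is the affine space
$$\{(p_1+P_1,\dots,p_\ell+P_\ell):\ P_k\hat H^{k-1}=0\text{ for all }k\}.$$
The set $B$ is a union of such fibers, all of the same dimension. Therefore a subset of $B$ that meets every fiber in codimension at least $c$ has codimension at least $\codim(B)+c$ in $\R^d$.

On a fiber, $R$ and the $D^k_\alpha$ are constant, and $b_k$ is determined by $M_k$. For $k\geq2$, the rows of $M_k$ vary freely in the directions orthogonal to all the differences $h^{k-1}_\alpha-h^{k-1}_\beta$. So Lemma \ref{backward} applies on each fiber, with
\begin{equation}\label{dimV}
\dim V_k=m+1-r_{k-1}.
\end{equation}

Call $p$ \emph{blocked} if $\rho^TJ^1_\alpha=0$ for some $\alpha$ and some unit vector $\rho\in\R^b$. Since $\rho$ has $b-1$ degrees of freedom, the blocked points meet each fiber in codimension at least $(u+1)-(b-1)$. Adding the cost $b$ of layer $\ell$, we obtain the following.
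\begin{itemize}
\item[$(\dagger)$] If the hidden layers together cost $3u$, then $\codim(B)\geq\kappa$. If they cost $2u$, then the blocked points of $B$ have codimension at least $\kappa$.
\end{itemize}

Let $\chi$ be the sum of $e_1+\dots+e_{\ell-1}$ and the number of dependent hidden layers. By Lemma \ref{forward}, the hidden layers cost $\chi u$. At a point of $\Crit^+$ we have $r_{\ell-1}<n$, so $\chi\geq1$. By $(\dagger)$, it remains to treat the unblocked points with $\chi=2$, and the points with $\chi=1$.

\medskip\noindent
\emph{Case 1: $\chi=2$, and some point of $\Crit^+$ of this type is unblocked.} At that point all the maps $(J^k_\alpha)^T$ are injective. Suppose that $R$ is not balanced on $\Pi_j$, where $1\leq j\leq\ell-1$. Grouping the terms of \eqref{crit} for layer $j+1$ by the classes of $\Pi_j$ then gives a nontrivial linear relation among the distinct vectors $\hat h^j_\alpha$. So layer $j$ is dependent.

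There are at least three hidden layers and $\chi=2$. Hence there is a least $i\geq1$ such that $R$ is balanced on $\Pi_i$. It satisfies $e_i\geq1$ and $(i-1)+e_i\leq2$.

By \eqref{crit} for layer $1$, the vectors $\hat x_\alpha$ with $R_\alpha\neq0$ are linearly dependent. So there are at least seven such samples, and none of them is a singleton of $\Pi_i$. We can therefore choose three pairs $\{\alpha_k,\beta_k\}$, each inside a class of $\Pi_i$, that are the edges of a forest. They involve at most six inputs, so the three vectors $x_{\alpha_k}-x_{\beta_k}$ are linearly independent. If $i=1$, this gives $e_1\geq3$, which is impossible. So $i=2$ and $e_2=1$.

It follows that, at every point of this type, the $m\times3$ matrix with columns $h^1_{\alpha_k}-h^1_{\beta_k}$ has rank at most $1$. The map from $p_1$ to this matrix is a submersion, because the inputs involved are affinely independent, $\sigma'>0$, and the pairs form a forest. So layer $1$ costs $2(m-1)$. Layer $2$ costs $m$, and $(\dagger)$ applies.

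\medskip\noindent
\emph{Case 2: $\chi=1$, and $e_i=1$ for some $i$.} No hidden layer is dependent, and $\Pi_{i-1}$ consists of singletons. Any four or fewer of the points $h^{i-1}_\alpha$ are affinely independent. So $\Pi_i$ consists of one pair $\{\alpha,\beta\}$ and singletons, and $r_k=n-1$ for $i\leq k\leq\ell-1$.

At a point of $\Crit^+$, the equation $R(\hat H^{\ell-1})^T=0$ now forces $R_\alpha=-R_\beta\neq0$, with all other residuals zero. Then \eqref{crit} for layer $i$ gives $R_\alpha^TJ^i_\alpha=0$. By Lemma \ref{backward} and \eqref{dimV}, this has codimension at least $m-n+2$ in each fiber. Layer $i$ costs $m$ and layer $\ell$ costs $b(n-1)$. The total is
$$(m-n+2)+m+b(n-1)=\kappa.$$

\medskip\noindent
\emph{Case 3: $\chi=1$, and every $e_i$ is zero.} At a point of $\Crit^+$ the dependent layer is $\ell-1$, and so $r_{\ell-2}=n$. Equation \eqref{crit} for layer $\ell-1$ then gives $M_\ell^TR=0$. In particular the point is blocked. Moreover, $p_{\ell-1}\mapsto H^{\ell-1}$ is a submersion onto the open set $\sigma(\R)^{m\times n}$.

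If $r_{\ell-1}\leq n-2$, then the $m\times(n-1)$ matrix with columns $h^{\ell-1}_\alpha-h^{\ell-1}_n$ has rank at most $n-3$. Layer $\ell-1$ then costs $2(m-n+3)$, and $(\dagger)$ applies.

So let $r_{\ell-1}=n-1$, and let $\nu$ be a unit vector spanning $\ker\hat H^{\ell-1}$. Then $\nu\perp\one$ and $F\nu=0$. The rows of $R$ are multiples of $\nu^T$, so
$$R=\rho\nu^T,\qquad\text{where }\rho=-\tilde Y\nu\neq0.$$
Since $\rho^TM_\ell=0$, the row $\rho^TF$ is constant. This says that $\rho^T(\tilde Y+\rho\nu^T)=0$, that is,
$$\tilde Y^T\tilde Y\nu=|\rho|^2\nu.$$
Thus $\nu$ is an eigenvector of $\tilde Y^T\tilde Y$ with nonzero eigenvalue, and the point lies in
$$N_\nu=\{p:\ r_{\ell-2}=n,\ \ \ker\hat H^{\ell-1}=\R\nu,\ \ \rho^TM_\ell=0,\ \ F=Y+\rho\nu^T\}.$$

Conversely, take any unit eigenvector $\nu$ with nonzero eigenvalue, and put $\rho=-\tilde Y\nu$. Then $N_\nu\subset\Crit^+$ by \eqref{crit}. We compute its codimension.

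The condition $r_{\ell-2}=n$ defines a nonempty open set. The rows of $H^{\ell-1}$ must lie in $\nu^\perp\cap\sigma(\R)^n$, and span $\nu^\perp$ together with $\one$. This intersection is open in $\nu^\perp$, and it is nonempty because it contains a constant vector. So the admissible $p_{\ell-1}$ form a nonempty manifold of codimension $m$.

For the last layer, use an orthonormal basis of $\R^b$ that begins with $\rho/|\rho|$. The first row of $Y+\rho\nu^T$ is then constant, so there is exactly one admissible first row of $p_\ell$. This gives $m+1$ conditions. The other rows of $Y+\rho\nu^T$ lie in $\nu^\perp$, which is the row space of $\hat H^{\ell-1}$. So each other row of $p_\ell$ ranges over an affine space of codimension $n-1$. Altogether,
$$\codim(N_\nu)=m+(m+1)+(b-1)(n-1)=\kappa.$$

The vectors $\nu$ form a finite union of spheres, the largest of dimension $\tau-1$, and a point of $N_\nu$ determines $\nu$ up to sign. Hence $\bigcup_\nu N_\nu$ has codimension $\kappa-(\tau-1)$. This proves the first formula.

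\medskip
For the second formula, the points of $M$ with $r_{\ell-1}=n$ form a nonempty manifold of codimension $bn$. Every other critical point has $\chi\geq1$, so these points form a set of codimension at least $u>bn$.
\end{proof}

\subsection{Isolated critical points}

The results so far describe the largest components of $\Crit$. A simpler argument shows that every component is large.

\begin{theorem}\label{flat}
Let $\ell\geq3$ and $m\geq n$. Every critical point $p$ lies in an affine space of critical points of dimension at least $(\ell-2)m(m+1-n)$. In particular $p$ is not isolated, and the Hessian at $p$ has at least this many zero eigenvalues.
\end{theorem}

\begin{proof}
Let $\Delta^i$ be the matrix with columns $\Delta^i_\alpha=(J^i_\alpha)^TR_\alpha$. Then $\Delta^\ell=R$ and $\Delta^{i-1}_\alpha=D^{i-1}_\alpha M_i^T\Delta^i_\alpha$, and \eqref{crit} reads $\Delta^i(\hat H^{i-1})^T=0$.

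For each $2\leq i\leq\ell-1$, replace $p_i$ by $p_i+P_i$, where
$$P_i\hat H^{i-1}=0,\qquad P_i^T\Delta^i=0.$$
By induction from the input, the first condition keeps every $z^k_\alpha$ unchanged. By induction from the output, the second then keeps every $\Delta^k$ unchanged. So the new point is critical.

Let $s=\rank\Delta^i$ and $r=r_{i-1}\geq1$. The row spaces of $\Delta^i$ and $\hat H^{i-1}$ are orthogonal in $\R^n$, so $s+r\leq n$. The admissible $P_i$ therefore form a space of dimension
$$(m-s)(m+1-r)\geq m(m+1-r-s)\geq m(m+1-n).$$
Sum over $i$. The gradient vanishes identically on the resulting affine space, so its directions lie in the kernel of the Hessian.
\end{proof}

The assumption $\ell\geq3$ is necessary.

\begin{proposition}\label{isolated}
Let $\ell=2$, $a=1$, $b=2$ and $\sigma=\tanh$. There is a set of four data points such that, for every width $m$, the loss has a nondegenerate, and hence isolated, saddle point.
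\end{proposition}

\begin{proof}
The functions $1$, $\tanh x$, $x\sech^2x$ and $\sech^2x$ are linearly independent. So there are four inputs at which their value vectors $\one,h,k_1,k_2$ form a basis of $\R^4$. Let $Y$ be a $2\times4$ matrix whose kernel is spanned by $\one$ and $h$. Give every hidden neuron weight $1$ and bias $0$, and put $p_2=0$. Then $R=-Y$, and \eqref{crit} holds.

The loss does not depend on $p_1$ when $M_2=0$. In the variables $(p_1,M_2,b_2)$, the Hessian therefore has the form
$$\begin{pmatrix}0&G^T&0\\G&*&*\\0&*&8I\end{pmatrix}.$$
Here $G$ is block diagonal, with one $2\times2$ block $-2(Yk_1,Yk_2)$ for each neuron. These blocks are invertible. For a vector in the kernel of the Hessian, the first block row shows that its $M_2$ component vanishes. The third row then does the same for $b_2$, and the second for $p_1$. So the Hessian is invertible. It has a zero diagonal entry, and so it is indefinite.
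\end{proof}

This example also shows that the lower bound on the number of zero eigenvalues in \cite[Corollary 5.18]{Coo20} fails for $\ell=2$. The flat subspace of \cite[Theorem 5.17]{Coo20} gives a zero diagonal block in the Hessian, but at a saddle point such a block need not produce a kernel.

\section{Discussion}\label{discussion}

\subsection{Comparison of critical points}

Consider a tanh network with scalar output, depth $\ell\geq4$, and hidden layers of width $m$, trained on generic data. The codimensions of the loci in this paper are as follows. The entries for $S$ and $C$ are those of \eqref{old}, and assume that $m$ is large.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll}
\hline
locus & codimension\\
\hline
global minima $M$, if nonempty & $n$\\
$\Crit^+$ and the extended star locus $\hat S$ & $2m+1$\\
star locus $S$ & $(a+\ell)m+1$\\
extended core locus $\hat C$ & $\psi(m)+(a+1)m+1$\\
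core locus $C$ & $m^2+(a+\ell)m+1$\\
\hline
\end{tabular}
\end{center}

The zero-loss locus has larger dimension than the rest of the critical locus exactly when $m\geq n/2$. This threshold depends on the width alone. Adding layers increases the number of parameters, but it does not move the threshold. In particular, in the mildly overparameterized regime of \cite{Coo20}, where $m$ is of order $\sqrt n$, the dimension of $\Crit$ is attained by saddle points and not by global minima.

The saddles without a direction of negative curvature can be much rarer. For fixed affinely independent inputs, Theorem \ref{core} shows that their codimension is $\frac{\ell-1}{2(\ell-2)}m^2+O(m)$, whereas that of $\Crit^+$ is linear in $m$.

\subsection{Conclusion}

We have determined the dimension of the critical locus in two settings: tanh and logistic networks with scalar output and any common hidden width, and very wide networks with any number of outputs and a general activation.

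Several cases are not settled here. When $a,b\geq2$ and Theorem \ref{wide} does not apply, we have only the upper bound of Theorem \ref{main}(1). That bound extends to any activation for which Lemma \ref{tanh} holds, but we have proved the lemma only for $\tanh$, and hence for the logistic function. The optimality of the extended core locus is proved only to leading order, and only for affinely independent inputs. Finally, the dimension of a locus does not determine whether it attracts gradient descent, and we make no claim about that question.

\end{document}
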